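\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\newcommand{\G}{\mathbf{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Sharp worst-case convergence rates for triangulation schemes in the optimal control of driftless quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the accuracy of triangulation schemes for the Hamilton-Jacobi-Bellman (HJB) equation of a symmetric, driftless, right invariant control system on a compact Lie group. The time step and the mesh size are both of order $h$, and brackets of length $r$ are needed to generate the Lie algebra. Sridharan and James proved convergence under an assumption on the discrete solutions near the target. For targets with Lipschitz boundary we remove this assumption and obtain the rate $h^{1/(2r)}$. For every $r\ge2$ there is a system, with a smooth target and a triangulation, for which this rate is attained. For minimum time problems with $r=2$ and a Euclidean bound on the controls, the rate improves to $h^{1/3}$. The same bounds hold for any compact target, such as a single quantum gate, if it is enlarged by a sufficiently large multiple of $h^{r/(2r-1)}$. In the class of locally consistent schemes this radius is optimal up to a constant. Enlarging a point target by only $O(h)$ gives a wrong limit on suitable uniform triangulations whenever the dimension of the group is at least five times the number of controls.
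\end{abstract}

\end{frontmatter}

\section{Introduction}

The time optimal synthesis of a unitary transformation is a control problem for a right invariant system on a special unitary group. In the dynamic programming approach one computes its value function, which is a non-differentiable solution of an HJB equation. Sridharan and James \cite{SJ} discretized this equation by triangulating the group and using barycentric coordinates as transition probabilities, in the spirit of \cite{KD,FS}. Their main theorem concerns the discounted problem. It states that the discrete solutions converge to the value function, \emph{provided} that they attain the boundary data uniformly. This hypothesis is not verified in \cite{SJ}, and error bounds are left there for future work.

For Lipschitz solutions, the order $1/2$ for monotone schemes goes back to Crandall and Lions \cite{CL}. Liu and Qi \cite{LQ} recently obtained this order for a spectral scheme on compact Lie groups, for finite horizon problems with Lipschitz data. For problems with a target, convergence was studied by Bardi and Falcone \cite{BF}, and Soravia \cite{So} gave error estimates for fully discrete schemes with H\"older continuous solutions. Akian and Liu \cite{AL} give first order estimates under semiconcavity assumptions when motion is possible in every direction. In sub-Riemannian settings, rates are known for grids adapted to the Heisenberg group \cite{ACD} and for fast marching with adaptive stencils \cite{Mi}.

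A triangulation is in general not adapted to the control directions. Interpolation then acts as a noise, of size $\sqrt{ht}$ after time $t$. If brackets of length $r$ are needed to generate the Lie algebra, there are directions in which the control moves the state by only $t^r$. The two effects balance at time $h^{1/(2r-1)}$ and distance $h^{r/(2r-1)}$. For symmetric driftless systems, with or without discounting, we prove the following.
\begin{enumerate}
\item The boundary hypothesis of \cite{SJ} holds for every target with Lipschitz boundary, and the error is $O(h^{1/(2r)})$. The same is true for any compact target enlarged by $C_0h^{r/(2r-1)}$ (Theorem~\ref{th:main}).
\item For minimum time problems with $r=2$ and a Euclidean control bound, the error in these two situations is $O(h^{1/3})$ (Theorem~\ref{th:two}).
\item For a point target, the radius $h^{r/(2r-1)}$ is optimal up to a constant among locally consistent schemes, provided $r\geq2$ and at least two directions need brackets of length $r$ (Theorem~\ref{th:radius}). If the dimension of the group is at least five times the number of controls, the barycentric scheme with radius $O(h)$ has a wrong limit on suitable uniform meshes. For some systems with $r=2$ and a point target, no radius improves on the order $1/3$ (Theorem~\ref{th:fail} and Sec~\ref{sec:ex}).
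\item For every $r\ge2$ the order $1/(2r)$ is attained by a system with a hypercube of controls and a smooth target (Theorem~\ref{th:sharp} and Sec~\ref{sec:ex}).
\end{enumerate}
The exponent $1/(2r)$ is half the H\"older exponent of the value function, as the classical theory suggests. Enlarging the target is also a familiar device \cite{BBF}. To our knowledge the critical radius, the failure of convergence, the order $1/3$ and the optimality of both orders are new.

The article is organized as follows. Sec~\ref{sec:prob} describes the control problem, and Sec~\ref{sec:reg} collects the regularity properties that we need. The discretization and the error bounds are developed in Sec~\ref{sec:conv}, and their sharpness in Sec~\ref{sec:sharp}. The results are applied to systems on special unitary groups in Sec~\ref{sec:ex}. Sec~\ref{sec:concl} contains closing comments.

\section{Problem Description}\label{sec:prob}

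\subsection{System Description}
Let $\G$ be a compact connected group of unitary matrices, of dimension $d\ge2$, with identity $I$ and Lie algebra $\g$. Distances in $\G$ are measured in the Frobenius norm $|\cdot|$. Given linearly independent $X_1,\dots,X_m\in\g$, we consider
\begin{equation}\label{eq:sys}
\dot x=A_{v(t)}\,x,\qquad A_v:=\sum_{j=1}^m v_jX_j .
\end{equation}
Controls are measurable, with values in a compact set $\V=-\V\subset[-1,1]^m$ which spans $\mathbb R^m$. We also write $A_v\phi(x)=\frac{d}{dt}\phi(e^{tA_v}x)|_{t=0}$. Put
\[
\g^1=\operatorname{span}\{X_1,\dots,X_m\},\qquad \g^{k+1}=\g^k+[\g^1,\g^k].
\]
We assume that $\g^r=\g$ for some $r$, and call the least such $r$ the \emph{step}.

\subsection{Problem Formulation}
Let $\T\subset\G$ be a nonempty compact target and let $\lambda\ge0$. Let $\ell:\G\times\V\to[1,\infty)$ be continuous, and Lipschitz in $x$ uniformly in $v$. The value function is
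\[
S(x)=\inf_{v(\cdot)}\int_0^{t_x(v)}\ell(x(s),v(s))\,e^{-\lambda s}\,ds,
\]
where $t_x(v)$ is the first time at which the trajectory from $x$ meets $\T$. The minimum time function is $T(x)=\inf_vt_x(v)$. If $\ell\equiv1$, then $S=f(T)$ with $f(t):=\int_0^te^{-\lambda s}ds$. We read $1/\lambda$ as $+\infty$ when $\lambda=0$.

The letters $C,c$ denote positive constants which may change from line to line. They never depend on the discretization parameters $h,\rho$ introduced below, and $h$ is always sufficiently small.

\section{Regularity of the Value Function}\label{sec:reg}

We use two known results.
\begin{itemize}
\item[(F1)] Any $x\in\G$ can be steered to any $x'\in\G$ in time at most $C|x-x'|^{1/r}$. This is the quantitative Chow--Rashevskii theorem \cite{Je}, applied to a basis of $\mathbb R^m$ contained in $\V$.
\item[(F2)] If $r=2$, the square of the sub-Riemannian distance for which $X_1,\dots,X_m$ are orthonormal is Lipschitz on $\G\times\G$. This is due to Agrachev and Lee \cite[Cor.~6.2]{AgL}; see also \cite[Prop.~4.2]{FR}.
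\end{itemize}
By (F1) and concatenation of controls, $S$ is bounded and $|S(x)-S(x')|\le C|x-x'|^{1/r}$. Concatenation also shows that $u=S$ satisfies
\begin{equation}\label{eq:dpp}
u(x)\le\int_0^t\ell(e^{sA_v}x,v)e^{-\lambda s}ds+e^{-\lambda t}u(e^{tA_v}x),\qquad x\in\G,\ v\in\V,\ t\ge0 .
\end{equation}
The next lemma is the usual mollification of a subsolution of a convex equation (cf.\ \cite{BJ}), carried out with right translations.

\begin{lemma}\label{lem:moll}
Let $u\ge0$ satisfy \eqref{eq:dpp} and $|u(x)-u(x')|\le H|x-x'|^\alpha$. For small $\delta>0$ there is a smooth $\phi\ge0$ such that
\[
|\phi-u|\le H\delta^\alpha,\qquad |D\phi|+|D^2\phi|\le CH\delta^{\alpha-2},\qquad
\lambda\phi-A_v\phi\le\ell+\operatorname{Lip}(\ell)\,\delta .
\]
\end{lemma}
\begin{proof}
Let $\eta$ be a smooth probability density for Haar measure, supported in $\{|g-I|\le\delta\}$, with $\|D^j\eta\|_{L^1}\le C\delta^{-j}$ for $j=1,2$. Put
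\[
\phi(x)=\int u(xg)\eta(g)\,dg=\int u(g)\eta(x^{-1}g)\,dg .
\]
The first bound is immediate. For the second, differentiate the last integral and replace $u(g)$ by $u(g)-u(x)$, which is allowed because the derivatives of the kernel have mean zero. For the third, write \eqref{eq:dpp} at $xg$, integrate against $\eta$, and differentiate at $t=0$. \qed
\end{proof}

We shall also need a gauge which records how slowly the system moves in bracket directions. Choose a basis $e_1,\dots,e_d$ of $\g$ which is \emph{adapted}, in the sense that each $\g^j$ is spanned by part of it. The weight of $e_i$ is $w_i=\min\{j:e_i\in\g^j\}$. Write $y=\sum y_ie_i$.

Fix $2\le k\le r$, and let $z$ be a vector formed from some of the coordinates of weight at least $k$. Set $k_i=k$ for these coordinates and $k_i=\min(w_i,k-1)$ for the others. Define
\begin{equation}\label{eq:W}
W(y)=\sum_i|y_i|^{2k/k_i},\qquad N=W^{1/(2k)} .
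\end{equation}
The function $W$ is $C^2$, and $W-|z|^2$ is convex and independent of $z$. For small $y$,
\begin{equation}\label{eq:DW}
W\le C|y|^2,\qquad |y_i|\le N^{k_i},\qquad |\partial_iW|\le CN^{2k-k_i}\le CW^{1/2}.
\end{equation}

\begin{lemma}\label{lem:gauge}
If $y$ is small and $\frac{d}{dt}e^{y}=Be^{y}$ with $B\in\g^1$, then $|\dot y_i|\le C|B|N^{k_i-1}$ and $|\dot W|\le C|B|N^{2k-1}$.
\end{lemma}
\begin{proof}
We have $\dot y=\frac{\operatorname{ad}y}{e^{\operatorname{ad}y}-1}B$. The terms of degree at least $k-1$ in $y$ sum to $O(|B|N^{k-1})$. Every other term is a multiple of $y_{i_1}\cdots y_{i_n}[e_{i_1},[\dots,[e_{i_n},B]]]$. Since $[\g^a,\g^b]\subset\g^{a+b}$, such a term contributes to $\dot y_i$ only if $\sum_lw_{i_l}\ge w_i-1\ge k_i-1$. In that case $\sum_lk_{i_l}\ge k_i-1$ too, because either $k_{i_l}=w_{i_l}$ for all $l$, or some $k_{i_l}\ge k-1$. Both bounds now follow from \eqref{eq:DW}. \qed
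\end{proof}

\section{Approximating the Value Function via Triangulations}\label{sec:conv}

\subsection{Setup for Discretization}
The following is a quantitative form of the local consistency of \cite{KD}.

\begin{definition}[Locally consistent scheme]
A locally consistent scheme consists of finite sets of nodes $\G_h\subset\G$ and transition probabilities $p(x,x'|v)$ on $\G_h$, continuous in $v$, such that for a constant $K$
\begin{equation}\label{eq:lc}
p(x,x'|v)=0\ \text{ if }|x'-x|>Kh,\qquad
\Big|\sum_{x'}p(x,x'|v)(x'-x)-hA_vx\Big|\le Kh^2 .
\end{equation}
\end{definition}

\begin{definition}[Barycentric scheme]
Let $\omega:|\mathrm K|\to\G$ be a smooth triangulation \cite{Mu}, and subdivide $\mathrm K$ into simplices of diameter $O(h)$. The nodes are the images of the vertices, and $p(x,\cdot|v)$ are the barycentric coordinates of $\omega^{-1}(e^{hA_v}x)$.
\end{definition}

Since $\omega$ is smooth on each closed simplex of $\mathrm K$, a barycentric scheme satisfies $\sum_{x'}p(x,x'|v)x'=e^{hA_v}x+O(h^2)$. It is therefore locally consistent, whatever the shape of the simplices. This is the discretization of \cite{SJ}, with $h$ denoting the time step. We omit the holding probability used there for controls of less than maximal speed. The results of this section apply to any variant satisfying \eqref{eq:lc}.

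Write $P^v\phi(x)=\sum_{x'}p(x,x'|v)\phi(x')$ and $\LL^v\phi=(P^v\phi-\phi)/h$. Taylor's formula and \eqref{eq:lc} give
\begin{equation}\label{eq:cons}
|\LL^v\phi(x)-A_v\phi(x)|\le Ch\sup_{|x'-x|\le Ch}\big(|D\phi|+|D^2\phi|\big)(x') .
\end{equation}
For $\rho\ge0$ the discrete target is $\T_h=\{x\in\G_h:\dist(x,\T)\le\rho\}$. With $\beta=(1+\lambda h)^{-1}$, the discrete HJB equation is
\begin{equation}\label{eq:scheme}
V^h=\beta\min_{v\in\V}\big\{h\ell(\cdot,v)+P^vV^h\big\}\ \text{ on }\G_h\setminus\T_h,\qquad V^h=0\ \text{ on }\T_h .
\end{equation}
We define $V^h:\G_h\to[0,\infty]$ as the increasing limit of the value iteration started from zero. For $\lambda>0$ it is the unique solution of \eqref{eq:scheme}. For $\lambda=0$ it still solves \eqref{eq:scheme}, with the minimum attained, by compactness of $\V$. Each iterate $u$ is finite and nonnegative, vanishes on $\T_h$, and satisfies
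\begin{equation}\label{eq:iter}
u\le\beta\big(h\ell(\cdot,v)+P^vu\big)\quad\text{on all of }\G_h,\text{ for every }v\in\V .
\end{equation}

Lower bounds on $V^h$ will come from a comparison principle.

\begin{lemma}\label{lem:comp}
Let $\Omega\subset\G_h\setminus\T_h$. Suppose that a real function $u$ satisfies $\lambda u-\LL^vu\le\ell(\cdot,v)$ on $\Omega$ for all $v$, and that $u\le V^h$ at the nodes outside $\Omega$ within distance $Kh$ of $\Omega$. Then $u\le V^h$ on $\Omega$.
\end{lemma}
\begin{proof}
Let $0<\mu<1$. Since $V^h\ge0$, we have $\mu u\le V^h$ at the stated outer nodes. Suppose that $M=\max_\Omega(\mu u-V^h)$ is positive and attained at $x$. Let $v$ be optimal at $x$ in \eqref{eq:scheme}. Then
\[
(1+\lambda h)M\le(\mu-1)h\ell(x,v)+P^v(\mu u-V^h)(x)<M,
\]
which is impossible. Now let $\mu\to1$. \qed
\end{proof}

Upper bounds will come from coupling the chain with a trajectory. A coupling of this kind is used in \cite{LQ}.

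\begin{lemma}\label{lem:track}
Let $x(\cdot)$ be the trajectory of a control $v(\cdot)$ from a node $x$. There are random nodes $\xi_0=x,\xi_1,\dots$ with $\E|\xi_i-x(ih)|^2\le Cih^2$ such that, for every iterate $u$ and every $n$,
\begin{equation}\label{eq:track}
u(x)\le\E\sum_{i<n}\beta^{i+1}\int_{ih}^{(i+1)h}\ell(\xi_i,v(s))\,ds+\beta^n\,\E u(\xi_n).
\end{equation}
\end{lemma}
\begin{proof}
At step $i$ use the transition probabilities $h^{-1}\int_{ih}^{(i+1)h}p(\cdot,\cdot|v(s))ds$. Averaging \eqref{eq:iter} and iterating gives \eqref{eq:track}.

We have $x((i+1)h)=g_ix(ih)$, where $g_i=I+\int_{ih}^{(i+1)h}A_{v(s)}ds+O(h^2)$ is unitary. Hence $D_i=\xi_i-x(ih)$ satisfies $D_{i+1}=g_iD_i+R_i$ with $R_i=\xi_{i+1}-g_i\xi_i$. By \eqref{eq:lc}, $|R_i|\le Ch$ and $|\E[R_i\,|\,\xi_i]|\le Ch^2$. Since $D_i$ is bounded and $|g_iD_i|=|D_i|$, we get $\E|D_{i+1}|^2\le\E|D_i|^2+Ch^2$. \qed
\end{proof}

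\subsection{Convergence of the Approximation}
Put $\rho_h=C_0h^{r/(2r-1)}$. The constant $C_0\ge1$ is fixed in the next proof and depends only on the system and on $K$. We consider two situations:
\begin{itemize}
\item[(a)] $\T$ is any nonempty compact set, and $\rho\ge\rho_h$;
\item[(b)] $\T$ is the closure of an open set with Lipschitz boundary, and $\rho\ge0$.
\end{itemize}
The following lemma establishes the hypothesis made in \cite{SJ}, with a modulus.

\begin{lemma}\label{lem:bdry}
Under (a) or (b), $V^h(x)\le C(\dist(x,\T)+\rho_h)^{1/r}$ at every node.
\end{lemma}
\begin{proof}
In case (a) let $F=\T$. In case (b) let $F$ be the closure of the set of centers of balls of radius $\rho_h$ contained in $\T$. By the interior cone property, every point of $\T$ is within $C\rho_h$ of $F$. In both cases an iterate $u$ vanishes at the nodes where $\dist(\cdot,F)<\rho_h$. So there is a least $\Lambda\ge0$ with $u\le\Lambda\dist(\cdot,F)^{1/r}$, and it suffices to bound $\Lambda$ independently of $h$ and $u$.

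If $\Lambda>0$, equality holds at a node $x$ with $\delta:=\dist(x,F)\ge\rho_h$. Steer $x$ to $F$ in a time $t\le C\delta^{1/r}$ by (F1), and continue with any control up to time $nh$, where $n=\lceil t/h\rceil$. As $h\le\delta^{1/r}$, Lemma~\ref{lem:track} gives
\[
\E\dist(\xi_n,F)^2\le C_1h\delta^{1/r}\le C_1C_0^{-(2r-1)/r}\delta^2,
\]
with $C_1$ independent of $C_0$. Choose $C_0$ so that the right side is at most $2^{-2r}\delta^2$. By \eqref{eq:track} and Jensen's inequality,
\[
\Lambda\delta^{1/r}=u(x)\le C\delta^{1/r}+\tfrac12\Lambda\delta^{1/r}.
\]
Hence $\Lambda\le2C$. \qed
\end{proof}

\begin{theorem}\label{th:main}
For every locally consistent scheme, under (a) or (b),
\[
\max_{\G_h}|V^h-S|\le C\big(h^{1/(2r)}+\rho^{1/r}\big).
\]
The bound on $S-V^h$ holds for every compact target and every $\rho\ge0$.
\end{theorem}
\begin{proof}
Let $\eps=h^{1/(2r)}$. Apply Lemma~\ref{lem:moll} to $S$ with $\delta=\sqrt h$. Then $|\phi-S|\le C\eps$. By \eqref{eq:cons} and $\ell\ge1$, we have $\lambda\phi-\LL^v\phi\le(1+C\eps)\ell$. Moreover $S\le C\rho^{1/r}$ on $\T_h$. Lemma~\ref{lem:comp} therefore applies to $\phi/(1+C\eps)-C(\eps+\rho^{1/r})$ on $\G_h\setminus\T_h$. This gives the bound on $S-V^h$.

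For the other bound, take a control which steers the node $x$ to $\T$ in a finite time $t$ at cost at most $S(x)+h$. Such a control exists: if $\lambda>0$, a control which never reaches $\T$ can be modified at a late time by (F1). If $\lambda=0$, then $t\le C$. Let $n=\lceil t/h\rceil$. In both cases
\[
\sum_{i<n}h\beta^{i+1}\sqrt{ih}\le C,\qquad \beta^n(nh)^{1/(2r)}\le C .
\]
Also $\beta^{i+1}\le e^{-\lambda s(1-\lambda h/2)}$ for $0\le s\le(i+1)h$, so that replacing $\beta^{i+1}$ by $e^{-\lambda s}$ in \eqref{eq:track} costs $O(h)$. Since $\ell$ is Lipschitz, the sum in \eqref{eq:track} is at most $S(x)+C\sqrt h$. By Lemma~\ref{lem:bdry} and Jensen's inequality, the last term is at most $C\beta^n(\sqrt{nh^2}+h+\rho_h)^{1/r}\le C\eps$. Thus every iterate is at most $S+C\eps$, and so is $V^h$. \qed
\end{proof}

In step two, an error made far from the target can be corrected cheaply along the way. Applying this observation at every scale gives a better order.

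\begin{theorem}\label{th:two}
Let $r=2$ and $\ell\equiv1$. Suppose that $\V$ contains the Euclidean unit sphere and lies in the unit ball. For every locally consistent scheme, under (a) or (b),
\[
\max_{\G_h}|V^h-S|\le C\big(h^{1/3}+\rho^{1/2}\big).
\]
\end{theorem}
\begin{proof}
Here $T$ is the sub-Riemannian distance to $\T$, and optimal controls exist. By (F2), $T^2$ is Lipschitz, so
\begin{equation}\label{eq:lip}
|T(x)-T(x')|\,\max\{T(x),T(x')\}\le C|x-x'| .
\end{equation}
Put $\tau=h^{1/3}$ and $\epsilon(t)=\sqrt{h/t}=\tau\sqrt{\tau/t}$. Let $M\ge1$ be a large constant.

\emph{Upper bound.} The function $q(t)=2-(1+t/\tau)^{-1/2}$ is concave and increasing, with values in $[1,2]$. For $t\ge\tau$ it satisfies $q(t)-q(3t/4)\ge c\sqrt{\tau/t}$. Let $u$ be an iterate, and suppose that $\Lambda=\max(u-S)/q(T)$ is positive and attained at $x$. We show that $\Lambda\le C\tau$. Put $t=T(x)$, and apply Lemma~\ref{lem:track} to an optimal control.

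If $t\le M\tau$, take $n=\lceil t/h\rceil$. Lemma~\ref{lem:bdry} gives
\[
\Lambda\le u(x)\le nh+C\big(\sqrt{nh^2}+h+\rho_h\big)^{1/2}\le C_M\tau .
\]

If $t>M\tau$, take $n=\lceil t/(2h)\rceil$ and $x'=x(nh)$. Then $T(x')=t-nh\in[t/3,t/2]$, and \eqref{eq:lip} gives $\E|T(\xi_n)-T(x')|\le C\epsilon(t)$. Since $\epsilon(t)\le M^{-3/2}t$, we may fix $M$ so that $\E T(\xi_n)\le3t/4$. We have
\[
\sum_{i<n}h\beta^{i+1}\le f(nh),\qquad \beta^n\le e^{-\lambda nh}+Ch,\qquad S(x)=f(nh)+e^{-\lambda nh}S(x').
\]
Hence \eqref{eq:track} and the concavity of $q$ give
\[
\Lambda q(t)=(u-S)(x)\le\beta^n\E(u-S)(\xi_n)+C\epsilon(t)\le\Lambda q(3t/4)+C\tau\sqrt{\tau/t}.
\]
Again $\Lambda\le C\tau$.

\emph{Lower bound.} Let $t_j=2^jM(\tau+\rho^{1/2})$, with $M$ enlarged if necessary. By (F1), $\T_h\subset\{T\le t_0\}$. Let $E_j\ge0$ be the least number such that $S-V^h\le E_j$ at all nodes where $T\le t_j$. Then $E_0\le t_0$.

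Suppose that $t_j<\max T$, and write $\epsilon_j=\epsilon(t_j)$. The function $S_j=f(\max\{T,t_j/2\})$ satisfies \eqref{eq:dpp}, and it has Lipschitz constant $C/t_j$. Lemma~\ref{lem:moll} with $\delta=\sqrt{ht_j}$, together with \eqref{eq:cons}, gives $\phi\ge0$ such that
\[
|\phi-S_j|\le C\epsilon_j,\qquad \lambda\phi-\LL^v\phi\le1+C\epsilon_j/t_j .
\]
Let $\Omega=\G_h\cap\{T>t_j\}$. By \eqref{eq:lip}, $S_j=S$ within distance $Kh$ of $\Omega$. Lemma~\ref{lem:comp} shows that on $\Omega$
\[
V^h\ge\frac{\phi}{1+C\epsilon_j/t_j}-E_j-C\epsilon_j\ge S-C\frac{\epsilon_j}{t_j}S-E_j-C'\epsilon_j .
\]
Since $S\le2t_j$ where $T\le t_{j+1}$, it follows that $E_{j+1}\le E_j+C\epsilon_j$. Finally, $\sum_j\epsilon_j\le C\epsilon(t_0)\le C\tau$. \qed
\end{proof}

\section{Sharpness of the Estimates}\label{sec:sharp}
Throughout this section $\ell\equiv1$ and $r\ge2$.

\subsection{The Radius of the Discrete Target}
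Our first construction uses the fact that a step perpendicular to $z$ increases $|z|^2$ whatever its sign, as in the game of Kohn and Serfaty \cite{KS}.

\begin{theorem}\label{th:radius}
Let $\T=\{I\}$ and $d-\dim\g^{r-1}\ge2$. There are a locally consistent scheme and $c>0$ with the following property. If $\rho\le ch^{r/(2r-1)}$, then $V^h=1/\lambda$ outside any given neighborhood of $I$ for all small $h$.
\end{theorem}
Since $\max S<1/\lambda$, this scheme does not converge to $S$.
\begin{proof}
Use \eqref{eq:W} with $k=r$, $y=\log x$ and $z\in\mathbb R^2$. Put $\tau=h^{1/(2r-1)}$, and take a triangulation of mesh size $O(h^2)$. Outside a fixed small neighborhood of $I$, use the barycentric coordinates of $e^{hA_v}x$. Inside it, choose a unit vector $\nu(x)$ in the $z$-plane orthogonal to $z$. Let $y^+=\log(e^{hA_v}x)$, and average the barycentric coordinates of the two points $\exp(y^+\pm h\nu)$. These probabilities satisfy \eqref{eq:lc}.

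Near $I$, every possible successor of $y$ has the form $y'=y+h\dot y\pm h\nu+O(h^2)$, and $DW(y)\cdot\nu=0$. By convexity of $W-|z|^2$ and Lemma~\ref{lem:gauge},
\[
W(y')-W(y)\ge DW(y)\cdot(y'-y)+|z'-z|^2\ge h^2(1-CN-Ch)-ChN^{2r-1}.
\]
This is positive when $N\le c_1\tau$, for a small $c_1>0$. By \eqref{eq:DW}, one step changes $N^r=W^{1/2}$ by $O(h)=o(\tau^r)$. Hence no node outside the set $\{N\le c_1\tau/2\}$ has a successor in that set. For small $c$ the set contains $\T_h$. Outside it, value iteration therefore converges to $\sum_{i\ge1}h\beta^i=1/\lambda$. \qed
\end{proof}

We next show that barycentric interpolation by itself can cause such a failure. A barycentric scheme is called \emph{uniform} if it uses Freudenthal's edgewise subdivisions \cite{EG} of order $1/h$ of a fixed smooth triangulation, along a sequence $h\to0$, and has $I$ as a node. Such meshes are shape regular and quasi-uniform.

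\begin{lemma}\label{lem:mesh}
Let $J\subset\{1,\dots,m\}$, and let $z_{j,l}$ $(j\in J,\ 1\le l\le L)$ be independent linear forms on $\g$ which vanish on $\g^1$. There is a uniform barycentric scheme for which, near $I$, the one-step increment $\Delta$ of $y=\log x$ satisfies
\begin{gather*}
|\Delta|\le Ch,\qquad \E\Delta=hA_vy+O(h^2|v|),\qquad \E|\Delta|^2\le Ch^2|v|,\\
\E\,z_{j,l}(\Delta)z_{j,l'}(\Delta)=h^2|v_j|\delta_{ll'}+O\big(h^2(|y|+h)|v|\big).
\end{gather*}
Here $A_vy$ denotes the derivative of $\log x$ along the vector field $A_v$.
\end{lemma}
\begin{proof}
Choose linear forms $\pi_{j,0}$ with $\pi_{j,0}(A_v)=v_j$, and define $\pi_{j,l}$ recursively by
\[
z_{j,l}=2^{(l-1)/2}(2\pi_{j,l}-\pi_{j,l-1}).
\]
These forms are independent, and $\pi_{j,l}(A_v)=2^{-l}v_j$. Complete them to a linear isomorphism $\pi:\g\to\mathbb R^d$.

Take a smooth triangulation $\omega$ with ordered vertices. Identify one top simplex with $\{1\ge t_1\ge\dots\ge t_d\ge0\}$, and pick a rational interior point $t^0$. On this simplex the edgewise subdivision is the Kuhn triangulation of $h\mathbb Z^d$. After permuting the components of $\pi$ if necessary, $\omega$ and $t\mapsto\exp\pi^{-1}(t-t^0)$ induce the same orientation. By the disc theorem \cite[Ch.~8, Thm.~3.1]{Hi}, we can compose $\omega$ with a diffeomorphism of $\G$ so that these two maps agree near $t^0$. Take $h$ with $1/h\in\mathbb N$ and $t^0\in h\mathbb Z^d$. Near $I$ the mesh is then the Kuhn triangulation of $h\mathbb Z^d$ in the coordinates $\pi(y)$.

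In the Kuhn triangulation of $\mathbb Z^d$, the barycentric coordinates of $w$ are the law of $(\lfloor w_i+\vartheta\rfloor)_i$, with $\vartheta$ uniform on $[0,1)$. The second moments of this law are locally Lipschitz in $w$ and vanish at $w=0$. The vector $\pi(\Delta)/h$ has this law for
\[
w=h^{-1}\pi\big(\log(e^{hA_v}x)-y\big)=\pi(A_v)+O\big((|y|+h)|v|\big).
\]
This proves the first three statements and reduces the last one to the case $w=\pi(A_v)$.

In that case $z_{j,l}(\Delta)=0$ if $v_j=0$. Otherwise
\[
z_{j,l}(\Delta)=h\operatorname{sgn}(v_j)\,H_l(\vartheta_j/|v_j|),\qquad
H_l=2^{(l-1)/2}\big(2\cdot\mathbf 1_{[0,2^{-l})}-\mathbf 1_{[0,2^{1-l})}\big),
\]
almost surely, where $\vartheta_j=1-\vartheta$ if $v_j>0$ and $\vartheta_j=\vartheta$ if $v_j<0$. The $H_l$ are Haar functions, which are orthonormal on $[0,1]$. \qed
\end{proof}

The next proof adapts the classical use of $|z|^{-a}$ to show that Brownian motion in dimension at least three avoids points.

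\begin{theorem}\label{th:fail}
Let $\T=\{I\}$ and $2\le k\le r$. Let $L\ge3$ be an integer with $mL\le d-\dim\g^{k-1}$, and put
\[
\theta_*=\frac{k+1/(L-2)}{2k-1}.
\]
There is a uniform barycentric scheme with the following properties.
\begin{enumerate}
\item[(i)] If $\theta_*<\theta\le1$ and $\rho=O(h^\theta)$, then $V^h\to1/\lambda$ uniformly outside every neighborhood of $I$.
\item[(ii)] If $k=r$, then $\max_{\G_h}|V^h-S|\ge ch^{1/(2r-1)}$ for every $\rho\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z=(z_{j,l})$ consist of $mL$ coordinates of weight at least $k$, and use Lemma~\ref{lem:mesh} with $J=\{1,\dots,m\}$. Extend $W(\log x)$ from a neighborhood of $I$ to a $C^2$ function on $\G$ which is positive except at $I$. Fix $0<a<L-2$ and a large constant $M$, and put
\[
\tau=h^{1/(2k-1)},\qquad \varrho=M(\rho+h),\qquad R=\varrho^2+W,\qquad\Psi=R^{-a/2}.
\]
We claim that
\begin{equation}\label{eq:Psi}
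\LL^v\Psi\le C\tau^{-ka-1}\quad\text{on }\G_h,\text{ for all }v .
\end{equation}

Below, $\eta$ denotes quantities that become arbitrarily small when $M$ is large and $x$ lies in a small fixed neighborhood of $I$. Write $\Delta W=W(y+\Delta)-W(y)$ and $|v|_1=\sum|v_j|$. By convexity, $\Delta W\ge DW\cdot\Delta+|z(\Delta)|^2$. Lemmas~\ref{lem:gauge} and \ref{lem:mesh} then give
\[
\E\Delta W\ge h|v|_1\big((L-\eta)h-CN^{2k-1}\big).
\]
By \eqref{eq:DW},
\[
\Delta W=2z\cdot z(\Delta)+O\big((N^{k+1}+h)|\Delta|\big),\qquad N^{k+1}+h\le\eta R^{1/2}.
\]
Split $z\cdot z(\Delta)$ into its $m$ blocks. Lemma~\ref{lem:mesh} and the inequalities of Minkowski and Cauchy--Schwarz give $\E(z\cdot z(\Delta))^2\le(1+\eta)|z|^2h^2|v|_1$. Hence
\[
\E(\Delta W)^2\le(4+\eta)Rh^2|v|_1,\qquad |\Delta W|\le\eta R .
\]
Taylor's formula for $R^{-a/2}$ now yields
\begin{align*}
h\LL^v\Psi&\le-\frac a2R^{-a/2-1}\,\E\Big[\Delta W-(1+\eta)\frac{a+2}{4R}(\Delta W)^2\Big]\\
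&\le\frac a2R^{-a/2-1}h|v|_1\big(CN^{2k-1}-(L-2-a-\eta)h\big).
\end{align*}
Fix $M$ and the neighborhood so that $\eta<L-2-a$. Then $\LL^v\Psi\le0$ where $N\le c\tau$. Elsewhere in the neighborhood, $R\ge N^{2k}$ gives $\LL^v\Psi\le CN^{-ka-1}\le C\tau^{-ka-1}$. Outside the neighborhood, $\LL^v\Psi\le C$ by \eqref{eq:cons}. This proves \eqref{eq:Psi}.

We may take $M$ so large that $W\le\varrho^2$ on $\T_h$. Then $\psi=(2\varrho^2/R)^{a/2}$ is at least $1$ on $\T_h$, and
\[
\LL^v\psi\le\gamma:=C(\rho+h)^a\tau^{-ka-1}.
\]
Lemma~\ref{lem:comp} gives
\begin{equation}\label{eq:low}
V^h\ge\frac{1-\psi}{\lambda+\gamma}.
\end{equation}

For (i), choose $a$ so that $\theta>(k+1/a)/(2k-1)$. Then $\gamma\to0$, and $\psi\to0$ uniformly away from $I$. Since $V^h\le1/\lambda$, the assertion follows.

For (ii), let $e_i$ be one of the $z$-directions. For fixed $\kappa>0$, let $x_\kappa$ be a node within $O(h)=o(\tau^r)$ of $\exp(\kappa\tau^re_i)$. By Lemma~\ref{lem:gauge}, $N$ changes at a bounded rate along trajectories near $I$. Together with (F1), this gives
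\[
c\kappa^{1/r}\tau\le S(x_\kappa)\le C\kappa^{1/r}\tau .
\]
Suppose first that $\rho\le\kappa^2\tau^r$. Then $\psi(x_\kappa)\le C\kappa^a$ and $\gamma\le C/\tau$. For small $\kappa$, \eqref{eq:low} gives $V^h(x_\kappa)\ge c_2\tau$ with $c_2$ independent of $\kappa$, while $S(x_\kappa)\le c_2\tau/2$. If instead $\rho>\kappa^2\tau^r$ and $\kappa$ is small, then $x_{\kappa^3}\in\T_h$. The error at that node is at least $c\kappa^{3/r}\tau$. \qed
\end{proof}

\subsection{The Order of Convergence}
When the control set has a corner, there may be an optimal trajectory along which a transverse error $\delta$ costs $\delta^{1/r}$ even far from the target. Abnormal geodesics of this kind were used by Breuillard and Le Donne \cite{BLD} to obtain slow convergence to asymptotic cones. Here they limit the accuracy of the scheme.

\begin{theorem}\label{th:sharp}
Suppose that the convex hull of $\V$ is a polytope with a vertex $v^0$ such that $Z=A_{v^0}$ satisfies $[Z,\g^1]\subset\g^1$. Then there are a uniform barycentric scheme, a smoothly embedded closed $d$-ball $\mathcal B\ni I$ and $c>0$ such that
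\[
\max_{\G_h}(V^h-S)\ge ch^{1/(2r)}
\]
whenever $I\in\T\subset\mathcal B$, $0\le\rho\le c\sqrt h$ and $h$ is small.
\end{theorem}
\begin{proof}
Put $\eps=h^{1/(2r)}$ and $\alpha=|v-v^0|$. We construct a discrete subsolution which exceeds $S$ by $c\eps$ at one node.

\emph{Step 1: coordinates and mesh.} Since $v^0$ is a vertex, there is a linear form $\mu$ on $\g$ with $\mu(Z)=1$ and $\mu(A_v)\le1-c\alpha$ on $\V$. Choose an adapted basis with $e_1=Z$, with $e_2,\dots,e_d\in\ker\mu$, and with $w_d=r$. On a small neighborhood $\mathcal U$ of $I$ write
\[
x=e^{-sZ}e^y,\qquad y\in\ker\mu .
\]
Use \eqref{eq:W} with $k=r$ and $z=y_d$. In these coordinates $Z=-\partial_s$, and $ds=-\mu$ at $I$. Shrinking $\mathcal U$, we obtain
\begin{equation}\label{eq:s}
c\alpha\le1+A_vs\le C\alpha,
\end{equation}
where we may assume $c\alpha\le1$. Along \eqref{eq:sys} we have $\frac d{dt}e^y=Be^y$, with
\[
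B=\operatorname{Ad}(e^{sZ})(A_v-Z)+(1+A_vs)Z .
\]
By hypothesis $B\in\g^1$, and $|B|\le C\alpha$. Lemma~\ref{lem:gauge} gives
\begin{equation}\label{eq:zW}
|A_vz|\le C\alpha N^{r-1},\qquad |A_vW|\le C\alpha N^{2r-1}.
\end{equation}

Choose $j$ with $v^0_j\ne0$. Apply Lemma~\ref{lem:mesh} with $J=\{j\}$ and $L=1$ to the differential of $z$ at $I$. The one-step increment $\Delta z$ then satisfies $\sigma^2:=h^{-2}\E(\Delta z)^2=|v_j|+O(|x-I|+h)$. After shrinking $\mathcal U$ again,
\[
\sigma_0^2-\alpha\le\sigma^2\le\sigma_1^2
\]
for positive constants $\sigma_0,\sigma_1$. We may also assume that $Q:=(h+W)^{1/(2r)}\le1$ on $\mathcal U$.

\emph{Step 2: choice of constants.} Fix $R_0$ with $\{|x-I|\le3R_0\}\subset\mathcal U$. The ball $\mathcal B$ will lie in $\{|x-I|\le R_0\}$. We can therefore fix $\theta>0$, depending on $R_0$ but not on $\mathcal B$, such that $S\ge3\theta$ on $\{|x-I|\ge2R_0\}$ and $|e^{-\theta Z}-I|<R_0$. Define $M>0$ and $\kappa$ by $M^2\sigma_0^2=2(1+\lambda)$ and $\kappa=2M^2\sigma_1^2$. Put
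\[
\zeta=Mz/\sqrt h,\qquad \Gamma=e^{\zeta+s}-b\,e^{2\zeta+\kappa s}-e^{\theta/2},
\]
where $b>0$ is so small that $\Gamma_0:=e^\theta-be^{\kappa\theta}-e^{\theta/2}>0$. On $\mathcal U$, the function $\Gamma$ is bounded above uniformly in $h$. For a small $\delta>0$, chosen in Step 4, let
\[
\Pi=\max\{\eps\Gamma-2\delta Q,\ -\delta Q\}.
\]

\emph{Step 3: the scheme applied to $\Pi$.} By \eqref{eq:DW}, $|DQ|+|D^2Q|\le C\eps/h$. Hence \eqref{eq:cons} and \eqref{eq:zW} give
\[
|\LL^vQ|\le C(\alpha+\eps).
\]
Consider a node at which the first term attains the maximum in $\Pi$. There $\delta Q\le\eps\Gamma\le C\eps$, so $N\le C_\delta\eps$ and $|\zeta|\le C_\delta$. Expand $\Gamma$ to second order in $(s,z)$. The increments are $O(h)$, and their means are $hA_vs+O(h^2)$ and $hA_vz+O(h^2)$. Each $z$-derivative contributes a factor of order $h^{-1/2}=\eps^{-r}$. By \eqref{eq:s} and \eqref{eq:zW},
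\[
\LL^v\Gamma\ge-\partial_s\Gamma+\tfrac12M^2\sigma^2\partial_\zeta^2\Gamma-C_\delta\big(\alpha/\eps+\sqrt h\big).
\]
The first two terms on the right sum to
\[
\big(\tfrac12M^2\sigma^2-1\big)e^{\zeta+s}+b(\kappa-2M^2\sigma^2)e^{2\zeta+\kappa s}\ge\lambda\Gamma-C_\delta\alpha .
\]
At any node, $\LL^v\Pi$ is at least $\LL^v$ of the term which attains the maximum there. In both cases we obtain
\begin{equation}\label{eq:Pi}
\lambda\Pi-\LL^v\Pi\le C_\delta\alpha+C_1\delta\eps+C_\delta\eps\sqrt h,
\end{equation}
with $C_1$ independent of $\delta$.

\emph{Step 4: the subsolution.} Fix $\delta$ so that $2\delta(1+C_1\theta)\le\Gamma_0/2$. Let $g$ be a smooth function with $g(s)=s$ for $s\le\theta$, with $0\le g'\le1$ and with $g\le2\theta$. Put $\chi=f(g(s))$, so that $\chi\le\min\{s,2\theta\}$. Since $\lambda f+f'=1$, \eqref{eq:s} and \eqref{eq:cons} give
\[
\lambda\chi-\LL^v\chi\le1-c_2\alpha+Ch .
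\]
Let $c_3=c_2/C_\delta$. By \eqref{eq:Pi}, for small $h$ the function
\[
\Phi=\frac{\chi+c_3\Pi}{1+2C_1c_3\delta\eps}
\]
satisfies $\lambda\Phi-\LL^v\Phi\le1$ on $\Omega=\{x\in\G_h\setminus\T_h:|x-I|<2R_0\}$.

\emph{Step 5: boundary values.} At the nodes of $\mathcal U$ with $|x-I|\ge2R_0$ we have $\Phi\le2\theta+o(1)$. At the same nodes $V^h\ge3\theta-o(1)$, by the last statement of Theorem~\ref{th:main}. For a small $R>0$ let
\[
\mathcal B=\Big\{s^2+\sum_{1<i<d}y_i^2+(z+R)^2\le R^2\Big\}.
\]
On $\mathcal B$ we have $z\le0$, $|s|\le R$ and $s^2\le2R|z|$. Let $\rho\le\eta\sqrt h$. On $\T_h$ we then have $\zeta+s\le C\eta+R\le\theta/2$, provided that $\eta$ and $R$ are small. So $\Gamma\le0$ and $\Pi=-\delta Q$ there. Both $|z|$ and $\sqrt h$ are at most $Q^r\le Q^2$. Hence, for $\eta$ and $R$ small,
\[
\chi\le|s|\le C\rho+\big(2R(|z|+C\rho)\big)^{1/2}\le C(\eta+\sqrt R)\,Q\le c_3\delta Q\quad\text{on }\T_h .
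\]
Thus $\Phi\le0$ on $\T_h$. By Lemma~\ref{lem:comp}, $\Phi\le V^h$ at all nodes with $|x-I|<2R_0$.

\emph{Step 6: conclusion.} Let $x_h$ be a node within $O(h)$ of $e^{-\theta Z}$. At $x_h$ we have $\chi=f(\theta)+O(h)$, $\Gamma=\Gamma_0+o(1)$ and $Q=\eps(1+o(1))$. Hence
\[
V^h(x_h)\ge f(\theta)+c_3\eps\big(\Gamma_0-2\delta-2C_1\delta\theta-o(1)\big)\ge f(\theta)+\tfrac13c_3\Gamma_0\eps .
\]
The constant control $v^0$ steers $e^{-\theta Z}$ to $I$ in time $\theta$. So $S(x_h)\le f(\theta)+Ch^{1/r}=f(\theta)+C\eps^2$, and the theorem follows. \qed
\end{proof}

\section{Examples}\label{sec:ex}
In these examples $\ell\equiv1$.

\begin{example}[One qubit]
The system simulated in \cite{SJ} evolves on $SU(2)$ with two controls of constant Euclidean norm, and its target is $\{I\}$. It has step two. With $\rho=C_0h^{2/3}$, Theorem~\ref{th:two} gives the error $O(h^{1/3})$ for every barycentric scheme.
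\end{example}

\begin{example}[Few controls]
If $d\ge5m$, Theorem~\ref{th:fail}(i) applies with $k=2$, $L=4$ and $\theta_*=5/6$. On the corresponding meshes, imposing the boundary condition only within $O(h)$ of the identity gives the limit $1/\lambda$, as though the gate were unreachable. This covers every system \eqref{eq:sys} on $SU(4)$ with two or three controls that generate $\mathfrak{su}(4)$.
\end{example}

\begin{example}[Levels coupled along a tree]
Let $\G=SU(n)$, where $n$ may be a power of two. Take a tree of diameter $r\ge2$ on $\{1,\dots,n\}$. Let $\g^1$ consist of the matrices in $\mathfrak{su}(n)$ whose off-diagonal entries vanish except on the edges of the tree, so that $m=3(n-1)$. Bracketing elementary matrices shows that $\g^k$ consists of the matrices supported on pairs at tree distance at most $k$. The step is therefore $r$, and $d-\dim\g^{r-1}$ is twice the number of unordered pairs at distance $r$. In particular Theorem~\ref{th:radius} applies.

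Every diagonal $Z\in\mathfrak{su}(n)$ satisfies $[Z,\g^1]\subset\g^1$. Choose a basis $X_1,\dots,X_m$ of $\g^1$ whose sum is diagonal, and let $\V=[-1,1]^m$ and $v^0=(1,\dots,1)$. Take $\T=\mathcal B$ and $\rho=0$. By Theorems~\ref{th:main} and \ref{th:sharp}, the error of the scheme in Theorem~\ref{th:sharp} lies between two positive multiples of $h^{1/(2r)}$.

For a star we have $r=2$ and $d-m=(n-1)(n-2)$, which is at least $3m$ when $n\ge11$. Let $\V$ be the unit ball and $\T=\{I\}$. For the scheme of Theorem~\ref{th:fail}, part (ii) and Theorem~\ref{th:two} show that the least error over all $\rho$ is of exact order $h^{1/3}$.

Finally, take a path with $r-1$ vertices, and attach the remaining vertices as leaves, divided as evenly as possible between its ends. Then $d-\dim\g^{r-1}\ge2\lfloor(n-r+1)/2\rfloor^2$, so we may take $k=r$ and let $L\to\infty$ as $n\to\infty$. Hence $\theta_*\to r/(2r-1)$. Even for uniform barycentric schemes, no exponent larger than $r/(2r-1)$ can be used in (a) for all systems of step $r$.
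\end{example}

\section{Conclusion}\label{sec:concl}
For symmetric driftless systems, the triangulation scheme converges without any hypothesis on the discrete solutions if the target has Lipschitz boundary, or if it is enlarged by $C_0h^{r/(2r-1)}$. For $r\ge2$ the worst-case order is $1/(2r)$. For minimum time problems of step two with a Euclidean control bound it is $1/3$.

The lower bounds concern particular schemes and meshes, and grids adapted to the system may do better. We have not determined the exact critical radius for barycentric schemes on a fixed group. In particular, our negative results do not cover $SU(2)$ with two controls, where only one direction is missing. Systems with drift, for which (F1) fails, are also left open.

\end{document}
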